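# STEEPEST DESCENT FOR QUASI-NONEXPANSIVE MAPS AND SUPERREFLEXIVITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

For steps $c_n\in(0,1)$ with $\sum c_n(1-c_n)=\infty$, we determine the real Banach spaces in which steepest descent converges for every quasi-nonexpansive map, continuous or not, that satisfies the Senter–Dotson condition. Uniform smoothness is not sufficient, and when $\sup c_n<1$ uniform convexity is not necessary. Superreflexivity is necessary, even if only maps with Lipschitz constant $1+\varepsilon$ are admitted.

## 1. INTRODUCTION

Let $E$ be a real Banach space and $K$ a nonempty closed convex subset of $E$. A map $T:K\to K$ is ***quasi-nonexpansive*** if its fixed point set $F(T)$ is nonempty and $\|Tx-x^*\|\le\|x-x^*\|$ for $x\in K$, $x^*\in F(T)$. The operator $A=I-T$ is then quasi-accretive, and the steepest descent method for $Ax=0$ is the Mann iteration

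$$x_{n+1}=x_n-c_nAx_n=(1-c_n)x_n+c_nTx_n,\qquad x_0\in K. \tag{1}$$

The map $T$ satisfies the ***Senter–Dotson condition*** if, for some strictly increasing $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$,

$$\|x-Tx\|\ge g\big(d(x,F(T))\big),\qquad x\in K. \tag{2}$$

We say that $(E,\{c_n\})$ has the ***Senter–Dotson property*** if (1) converges strongly to a fixed point for every such $K$, every quasi-nonexpansive $T:K\to K$ satisfying (2), and every $x_0\in K$.

The basic result is due to Senter and Dotson [14]. We state it with the condition on the steps introduced by Groetsch [7].

**Theorem SD** *If $E$ is uniformly convex, $0<c_n<1$ and $\sum c_n(1-c_n)=\infty$, then $(E,\{c_n\})$ has the Senter–Dotson property.*

For *nonexpansive* maps, and steps with $\sup c_n<1$ and $\sum c_n=\infty$, Ishikawa [8] obtained the same conclusion in every Banach space; see [11] for a survey. For quasi-nonexpansive maps, the results known to us beyond uniform convexity assume compactness [5], or assume outright that $d(x_n,F(T))\to0$ [12]. Related limitations are studied in [1], for uniform asymptotic regularity, and in [3], for Lipschitz pseudocontractions.

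Xu and Roach [15] observed that (2), required only at the points $x_n$, is also necessary for convergence. Chidume [2, Theorem 4] stated this necessary and sufficient condition for quasi-nonexpansive maps on *uniformly smooth* spaces, with no convexity assumption, and referred to [15] for the proof. That change of hypothesis suggests two questions.

(i) Exactly which spaces have the Senter–Dotson property, and does the answer depend on the steps?

(ii) Can the property be secured by renorming the space, or by restricting to maps with Lipschitz constant close to $1$?

The first question is answered by the following notion.

**Definition** $E$ is ***chain convex*** if, for unit vectors $u_n$,

$$\sum_n\big(\|2u_{n+1}-u_n\|-1\big)<\infty\quad\Longrightarrow\quad\liminf_n\|u_{n+1}-u_n\|=0. \tag{3}$$

Uniformly convex spaces are chain convex. Chain convex spaces are strictly convex: if $[z-v,z+v]$ lies in the unit sphere, take $u_n=z+(-1)^nv/3$.

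For steps as in Theorem SD, Theorem 1 shows that the Senter–Dotson property is equivalent to chain convexity when $\sup c_n<1$, and to uniform convexity when $\sup c_n=1$. Theorem 3 shows that these two classes of spaces differ.

Our principal result, Theorem 2, answers the second question. In *every* space that is not superreflexive, convergence fails for a single $(1+\varepsilon)$-Lipschitz map and all choices of steps in $[0,1]$. Thus a convergence property that involves no rate, and no uniformity over maps, forces superreflexivity. The same construction disproves [2, Theorem 4] as stated.

We use James's trees [9], [10] and Mazur's method for constructing basic sequences. The sequences in (3) are related to Rolewicz's streams [13], although here the ball shrinks along the iteration.

## 2. MAIN RESULTS

Let $B$ be the closed unit ball of $E$. A functional $f$ *norms* $x$ if $\|f\|=1$ and $f(x)=\|x\|$. Call $(z,v)$ an ***$\eta$-flat pair*** if $\|z\|=1$ and $\|z\pm v\|\le1+\eta$. By convexity, such a pair satisfies

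$$\big|\,\|z+sv\|-1\big|\le|s|\eta,\qquad|s|\le1. \tag{4}$$

A space fails to be uniformly convex exactly when it has $\eta$-flat pairs for all $\eta>0$ with $\|v\|$ bounded away from zero.

Normalization shows that $E$ is not chain convex as soon as it contains a sequence with

$$\sum\big|\|p_j\|-1\big|<\infty,\qquad\sum\big(\|2p_{j+1}-p_j\|-1\big)^+<\infty,\qquad\liminf\|p_{j+1}-p_j\|>0. \tag{5}$$

**Theorem 1** *Let $E$ be a real Banach space, $0<c_n<1$ and $\sum c_n(1-c_n)=\infty$.*

*(a) If $\sup c_n<1$, then $(E,\{c_n\})$ has the Senter–Dotson property if and only if $E$ is chain convex.*

*(b) If $\sup c_n=1$, it has the property if and only if $E$ is uniformly convex.*

*When the property holds, an orbit (1) of any quasi-nonexpansive $T:K\to K$ converges strongly to a fixed point if and only if (2) holds at the points $x_n$ for some $g$.*

We need two lemmas. The difficulty in the first is that small steps can cancel, so that the orbit hardly moves although its residuals stay large.

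**Lemma 1** *Let $E$ be chain convex, $0<c_n\le b<1$ and $\sum c_n=\infty$. If $x_{n+1}=(1-c_n)x_n+c_ny_n$ and $\|y_n\|\le\|x_n\|$ for all $n$, then $\liminf\|x_n-y_n\|=0$.*

**Proof.** Suppose not. Then $\|x_n\|$ decreases to a positive limit. After discarding finitely many terms, we have $\|x_n-y_n\|\ge\varepsilon\|x_0\|$ for all $n$, where $0<\varepsilon\le1$.

Put $L=1+4/\varepsilon$ and $q=\exp(-L/(1-b))<1/2$. Split the indices into consecutive blocks $I_k=[n_k,n_{k+1})$, $k\ge0$, with $L-1\le\sum_{I_k}c_n\le L$. Let $R_k=\|x_{n_k}\|$, $\bar x_k=x_{n_k}/R_k$, and $\bar y_n=y_n/R_k\in B$ for $n\in I_k$. Iterating over a block gives a convex combination

$$\frac{R_{k+1}}{R_k}\,\bar x_{k+1}=\pi_k\bar x_k+\sum_{n\in I_k}w_n\bar y_n, \tag{6}$$

where $\pi_k=\prod_{I_k}(1-c_n)\ge q$ and $w_n\ge qc_n$.

**Claim 1** *For every $Z\in B$, the indices $n\in I_k$ with $\|\bar y_n-Z\|\ge1/(2L)$ have total weight $\sum w_n\ge q/4$.*

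Put $D_n=\|x_n/R_k-Z\|$ and $H_n=\|\bar y_n-Z\|\le2$. Summing $D_{n+1}\le(1-c_n)D_n+c_nH_n$ over $I_k$ gives $\sum c_nD_n\le2+\sum c_nH_n$. Since $D_n+H_n\ge\varepsilon$,

$$4\le\varepsilon\sum c_n\le2+2\sum c_nH_n .$$

Hence $\sum c_nH_n\ge1$. The indices with $H_n<1/(2L)$ contribute at most $1/2$ to this sum, so the others have $\sum c_n\ge1/4$. This proves the claim.

Let $f_k$ norm $\bar x_k$, and define

$$\Psi_k(y)=\sum_{j>k}q^{j-k-1}\big(1-f_j(y)\big).$$

This function is affine and $2$-Lipschitz, takes values in $[0,4]$ on $B$, and satisfies

$$\Psi_k=1-f_{k+1}+q\Psi_{k+1}. \tag{7}$$

**Claim 2** *The numbers $s_k=\sum_{n\in I_k}w_n\Psi_k(\bar y_n)$ are summable.*

Apply $\Psi_k$ to (6), and use (7) at $\bar x_{k+1}$. We obtain

$$0\le s_k\le q\Psi_{k+1}(\bar x_{k+1})-q\Psi_k(\bar x_k)+2(1-R_{k+1}/R_k).$$

The first two terms telescope, and $R_k$ decreases to a positive limit. This proves the claim.

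Set $Z_0=0$. Given $Z_k\in B$, Claim 1 provides a point $a_k$ among the $\bar y_n$, $n\in I_k$, with

$$\|a_k-Z_k\|\ge1/(2L),\qquad\Psi_k(a_k)\le4s_k/q.$$

Put $Z_{k+1}=qZ_k+(1-q)a_k$. By (7),

$$\delta_k:=1-f_{k+1}(Z_{k+1})=q\Psi_k(Z_k)-q\Psi_{k+1}(Z_{k+1})+(1-q)\Psi_k(a_k),$$

so $\sum\delta_k<\infty$. Since $1-f_{k+1}$ is nonnegative at $Z_k$ and at $a_k$, it is at most $\delta_k/q$ at both. Thus the norm lies between $1-\delta_k/q$ and $1$ on the whole segment $[Z_k,a_k]$.

Fix an integer $m\ge1/q$. Divide each $[Z_k,Z_{k+1}]$ into $m$ equal parts, and list all division points in order as $p_0,p_1,\dots$. If $[p_j,p_{j+1}]$ is one of the parts of $[Z_k,Z_{k+1}]$, then $2p_{j+1}-p_j\in[Z_k,a_k]$ and $\|p_{j+1}-p_j\|\ge1/(4Lm)$. So (5) holds, a contradiction. ∎

**Lemma 2** *Let $0<c_n<1$, $0<\varepsilon\le1$ and $p_{n+1}=(1-c_n)p_n+c_ny_n$, where $1/2\le\|p_n\|\le2$ and $\|y_n-p_n\|\ge\varepsilon$. Suppose that there are $\theta_n\in(0,\varepsilon/8]$ with $\sum c_n\theta_n<\infty$ and*

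$$\|y_n-\theta p_{n+1}\|\le\|p_n\|\qquad\text{for }\theta_n\le\theta\le1/4. \tag{8}$$

*Then $(E,\{c_n\})$ does not have the Senter–Dotson property.*

**Proof.** Put $\lambda_0=1$, $\lambda_{n+1}=(1-c_n\theta_n')\lambda_n$ and $x_n=\lambda_np_n$. Here $\theta_n'\in[\theta_n,2\theta_n]$ is chosen so that $x_{n+1}$ differs from all earlier points. Define $Tx_n=\lambda_n(y_n-\theta_n'p_{n+1})$, and let $T=0$ elsewhere on $E$.

Then (1) holds, and $\|Tx\|\le\|x\|$ for all $x$ by (8). Also

$$\|x_n-Tx_n\|\ge\lambda_n(\varepsilon-4\theta_n)\ge\varepsilon\|x_n\|/4.$$

Hence $F(T)=\{0\}$, and (2) holds with $g(t)=\varepsilon t/4$. But $\inf\lambda_n>0$, so $x_n\not\to0$. ∎

**Proof of Theorem 1. Sufficiency** Translate a fixed point of $T$ to the origin. Then $\liminf\|x_n-Tx_n\|=0$. In case (a) this is Lemma 1. In case (b) it is the argument of [7]: if $\|x_n-Tx_n\|\ge\varepsilon\|x_0\|>0$ for large $n$, then

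$$\|x_{n+1}\|\le\big(1-2c_n(1-c_n)\delta_E(\varepsilon)\big)\|x_n\|,$$

where $\delta_E$ is the modulus of convexity. This forces $x_n\to0$ and $Tx_n\to0$, which is absurd.

If (2) holds along the orbit, the nonincreasing sequence $d(x_n,F(T))$ therefore tends to zero. For $m\ge n$ we have $\|x_m-x_n\|\le2d(x_n,F(T))$, so $x_n$ converges to some $x\in K$. Finally, $\|x-Tx\|\le2d(x,F(T))=0$.

For the converse part of the last assertion we argue as in [15]. Let $x_n$ converge to a fixed point. For $t>0$, let $m(t)$ be the least of $1$ and the finitely many positive numbers $\|x_n-Tx_n\|$ with $d(x_n,F(T))\ge t$. Then $g(t)=t\,m(t)/(1+t)$ has the required properties.

**Necessity** We begin with an observation. Let $(z,v)$ be $\eta$-flat, and suppose that

$$p_n=z+sv,\quad y_n=z+s'v,\qquad|s|\le1,\quad|s'|\le\tfrac23,\quad|s'-s|\le\tfrac12. \tag{9}$$

If $2\eta\le\theta\le1/4$, then $y_n-\theta p_{n+1}=(1-\theta)(z+s''v)$ with $|s''-s'|\le1/6$. By (4), its norm is at most $(1-2\eta)(1+\eta)\le1-\eta\le\|p_n\|$. Thus (8) holds with $\theta_n=2\eta$.

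**Case (a)** Let $\{u_k\}$ violate (3), and put $z_k=u_{k+1}$, $v_k=u_{k+1}-u_k$. Discarding finitely many terms, we may assume that $\|v_k\|\ge3\varepsilon$ and that $(z_k,v_k)$ is $\eta_k$-flat, with $0<\eta_k\le\varepsilon/16$ and $\sum\eta_k<\infty$.

Split the indices into consecutive blocks with step sums $\sigma_k\in[2,3]$. During the $k$th block, start at $u_k=z_k-v_k$ and use (9) with $s'=s+1/\sigma_k$. The parameter $s$ increases by $c_n/\sigma_k$ at each step, so the block ends exactly at $z_k=u_{k+1}$. Since $\sum c_n\theta_n\le6\sum\eta_k$, Lemma 2 applies.

**Case (b)** If $E$ is not uniformly convex, choose $\varepsilon\in(0,1]$ such that $\eta$-flat pairs with $\|v\|\ge2\varepsilon$ exist for all $\eta>0$. Choose $0=n_0<n_1<\cdots$ such that

$$\beta_k:=\frac{1-c_n}{c_n}\le\frac{2^{-k}\varepsilon}{100}\qquad\text{for }n=n_{k+1}-1.$$

Take such pairs $(z_k,v_k)$ with $\eta_k=2^{-k}\varepsilon/(100\,n_{k+1})$.

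Starting from $p_{n_k}=z_k$, use (9) with $s'=s\pm\frac12$, the sign being chosen so that $|s'|\le\frac12$. Continue until $n=n_{k+1}-1$. At that index, change the sign of $z_{k+1}$ if necessary so that $\|z_{k+1}-p_n\|\ge1$, and put

$$y_n=z_{k+1}+\beta_k(z_{k+1}-p_n).$$

Then $p_{n+1}=z_{k+1}$ and $\|y_n-\theta p_{n+1}\|\le1-\theta+3\beta_k$. So (8) holds with $\theta_n=3\beta_k+\eta_k$. Altogether $\sum\theta_n<\infty$, and Lemma 2 applies again. ∎

The maps of Lemma 2 are discontinuous and depend on the steps. Our principal theorem has neither drawback.

**Theorem 2** *Let $E$ be a real Banach space. Suppose that $E$ is not superreflexive, or that $E=\ell_2(X)$ where $X$ is not uniformly convex. For every $\varepsilon\in(0,1)$ there are $\kappa>0$, $x_0\ne0$ and a $(1+\varepsilon)$-Lipschitz map $T:E\to E$ such that*

*(i) $\|Tx\|\le\|x\|$ and $\|x-Tx\|\ge\kappa\|x\|$ for all $x\in E$;*

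*(ii) for every sequence $\{c_n\}\subset[0,1]$, the iterates (1) satisfy $\|x_n\|\ge(1-\varepsilon)\|x_0\|$ for all $n$.*

*In particular, $T$ is quasi-nonexpansive and satisfies (2), but no choice of steps in $[0,1]$ makes this orbit converge to the unique fixed point $0$.*

The orbit will drift slowly along a curve while turning quickly in directions in which the norm is almost affine. The turning keeps the residual large, and neither motion decreases the norm by much. We first construct the curve. Put

$$\Delta(x;h)=\|x+h\|+\|x-h\|-2\|x\|.$$

This is nonnegative and $4$-Lipschitz in $x$. It is even, convex and $2$-Lipschitz in $h$. If $f$ norms $x$, then

$$\|x+h\|-f(x+h)\le\Delta(x;h). \tag{10}$$

Fix a smooth $\alpha:\mathbb R\to[0,1]$ equal to $1$ on $[-2,2]$ and to $0$ outside $[-3,3]$.

**Lemma 3** *Under the hypothesis of Theorem 2 there are bounded families of vectors $e_k$ $(k\ge-1)$, $z_k,v_k$ $(k\ge1)$, and of functionals $e_k^*,v_k^*$, with*

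$$e_j^*(e_k)=\delta_{jk},\qquad v_j^*(v_k)=\delta_{jk},\qquad e_j^*(z_k)=e_j^*(v_k)=0,$$

*such that the curve*

$$\gamma(t)=e_{-1}\cos t+e_0\sin t+\sum_{k\ge1}\alpha(t-k)(e_k+z_k)$$

*satisfies*

$$\Delta(\gamma(t);v_k)\le\exp(-2k)\qquad\text{whenever }|t-k|\le2. \tag{11}$$

**Proof. Case 1** Let $E=\ell_2(X)$. Take unit vectors $e_k$, and $\frac12\exp(-2k)$-flat pairs $(z_k,v_k)$ with $\inf\|v_k\|>0$. Place each $e_k$ and each pair in a summand of its own. The functionals exist by the Hahn–Banach theorem. For $|t-k|\le2$, the component of $\gamma(t)$ in the summand containing $v_k$ is $z_k$, which gives (11).

**Case 2** Let $E$ fail to be superreflexive. Then so does every closed subspace of finite codimension. We use the following theorem of James [9], [10]: for every $n$, the unit ball of a non-superreflexive space contains $y_1,\dots,y_n$ such that

$$\operatorname{dist}\big(\operatorname{conv}\{y_1,\dots,y_j\},\operatorname{conv}\{y_{j+1},\dots,y_n\}\big)\ge\tfrac12,\qquad1\le j<n.$$

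Take $n=2^N$. For a dyadic interval $I$ of indices, let $y_I$ be the average of the $y_j$, $j\in I$. These averages form a *tree of depth $N$*. Choose a generation $l\in\{0,\dots,N-1\}$ uniformly at random, and then one of its $2^l$ intervals $I$ uniformly. If $I',I''$ are the halves of $I$, put $z=y_I$ and $v=(y_{I'}-y_{I''})/2$. Then $\|z\|\le1$ and $1/4\le\|v\|\le1$.

For fixed $x\in E$, let $A_l$ be the mean of $\|x+y_I\|$ over generation $l$. Then

$$\mathbb E\,\Delta(x+z;v)=\frac2N\sum_{l<N}(A_{l+1}-A_l)\le\frac4N. \tag{12}$$

Whenever all $e_k,z_k$ lie in $B$, the curve $\gamma$ has Lipschitz constant at most $\Lambda=2+14\sup|\alpha'|$. Fix finite $\exp(-2k)/(8\Lambda)$-nets $J_k$ of $[k-2,k+2]$, and integers $N_k>2^{k+4}|J_k|\exp(2k)$.

Choose successively the subspaces

$$\mathbb Re_{-1},\ \mathbb Re_0,\ \mathbb Re_1,\ G_1,\ \mathbb Re_2,\ G_2,\dots,$$

where $\|e_k\|=1$ and $G_k$ is spanned by a tree of depth $N_k$. After each choice, take finitely many norm-one functionals whose largest modulus is at least half the norm on the sum of the subspaces chosen so far. Choose all later subspaces inside their kernels. On the algebraic sum of all these subspaces, the projections onto initial sums have norm at most $2$, and those onto single summands have norm at most $4$. So, whichever pair $(z_k,v_k)$ is taken from the $k$th tree, the required functionals exist with norms at most $16$.

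Now choose the pairs independently at random, as above. For $t\in J_k$, the vector $\gamma(t)-z_k$ is independent of $(z_k,v_k)$. By (12) and Markov's inequality, the probability that $\Delta(\gamma(t);v_k)>\frac12\exp(-2k)$ for some $k$ and some $t\in J_k$ is at most

$$\sum_{k\ge1}8|J_k|\exp(2k)/N_k<\tfrac12 .$$

For any outcome outside this event, the choice of the nets gives (11). ∎

**Proof of Theorem 2.** We regard $\mathbb C$ as a real plane. Put

$$\Theta x=e_{-1}^*(x)+ie_0^*(x),\qquad\omega(t)=\exp(-t).$$

Fix a smooth real function $\beta$ supported in $[-2,2]$ with $\sum_{j\in\mathbb Z}\beta(t-2j)^2=1$. Choose $\sigma>0$ with $18\sigma\sum_k(|\beta(t-k)|+|\beta'(t-k)|)\le1$ for all $t$. For $t\ge3$, define real-linear maps $V(t):\mathbb C\to E$ and $W(t):E\to\mathbb C$ by

$$V(t)\zeta=\sigma\sum_k\beta(t-k)\operatorname{Re}(i^{-k}\zeta)\,v_k,\qquad W(t)x=\sigma^{-1}\sum_k\beta(t-k)\,i^k\,v_k^*(x).$$

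The functions $\gamma,V,W$ and their first two derivatives are bounded. Separating even and odd $k$, we find that $W(t)V(t)\zeta=\zeta$. Also $\Theta V(t)=0$ and $\Theta\gamma(t)=\exp(it)$. By (11) and convexity,

$$\Delta(\gamma(t);V(t)\zeta)+\Delta(\gamma(t);V'(t)\zeta)=O(\omega(t)^2),\qquad|\zeta|\le18. \tag{13}$$

Let $C_t=\{\gamma(t)+V(t)\zeta:1\le|\zeta|\le2\}$. Fix $\delta\in(0,1)$ with $\delta\|W(t)\|\le1/2$ and $\delta\|e_k^*\|\le1/3$ for all $t,k$. Finally, let $t_0\ge5$ be large. The implied constants below do not depend on $t_0$, on $n$, or on the steps.

If $\Theta x\ne0$, write $p=x/|\Theta x|$. Call $t>t_0-1$ a *phase* of $x$ if $\Theta p=\exp(it)$ and $d(p,C_t)<\delta$. A point has at most one phase. Indeed, distinct phases $t,t'$ differ by at least $2\pi$. For $|k-t|\le1$, the functional $e_k^*$ then equals $1$ on $C_t$ and $0$ on $C_{t'}$, which contradicts the choice of $\delta$.

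Let $U$ be the set of points that have a phase. For $x\in U$ with phase $t$, put $w=W(t)(p-\gamma(t))$, so that $|w|\ge1/2$. Define

$$R=2\exp(i\pi/4)\frac{w}{|w|},\qquad Y=\gamma(t)+\omega(t)\gamma'(t)+V(t)R,$$

$$\chi=\min\Big\{1,\ t-t_0+1,\ 2-\frac2\delta\,d(p,C_t)\Big\},\qquad Sx=\chi\,\|x\|\,\frac{Y}{\|Y\|}.$$

Let $Sx=0$ for $x\notin U$. Since $|\Theta p|=1$ and $\Theta Y=\exp(it)(1+i\omega(t))$, the bounded quantities $\|p\|$ and $\|Y\|$ are also bounded away from zero. Clearly $\|Sx\|\le\|x\|$.

**Claim 1** *$S$ is Lipschitz, and $\|x-Sx\|\ge\kappa_0\|x\|$ on $E$ for some $\kappa_0>0$.*

Let $x\in U$, so that $|\Theta x|$ is comparable to $\|x\|$. Consider a ball about $x$ whose radius is a small fixed multiple of $\|x\|$. On it, $p$ and the branch $t$ of $\arg\Theta p$ through the phase of $x$ have Lipschitz constants $O(1/\|x\|)$. So does the expression defining $\chi$, and $t$ is a phase wherever that expression is positive. Hence $U$ contains the ball about $x$ of radius $c\chi\|x\|$, for a fixed $c>0$. Thus $U$ is open and

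$$\|Sx\|\le c^{-1}d(x,E\setminus U). \tag{14}$$

Near $x$, the functions $w$, $R$ and $Y/\|Y\|$ also have Lipschitz constants $O(1/\|x\|)$. So $S$ is locally Lipschitz on $U$ with a uniform constant. This bounds $\|Sx-Sx'\|$ when $[x,x']\subset U$. Otherwise (14) gives $\|Sx\|+\|Sx'\|\le c^{-1}\|x-x'\|$.

For the lower bound we may assume that $x\in U$. Since $|R-w|\ge\sqrt2$, for large $t_0$ we have

$$|W(t)(Y-p)|=|R-w+O(\omega(t))|\ge1.$$

So $\|Y-p\|$ is bounded away from zero. Now $x-Sx=|\Theta x|(p-\lambda Y)$ for some real $\lambda$, and $|1-\lambda|\le|\Theta(p-\lambda Y)|$. Therefore

$$\|p-Y\|\le(1+\|\Theta\|\,\|Y\|)\,\|p-\lambda Y\|,$$

and the claim follows.

Let $x_0=\gamma(t_0)+V(t_0)1$ and $x_{n+1}=(1-c_n)x_n+c_nSx_n$, with arbitrary $c_n\in[0,1]$.

**Claim 2** *There is a constant $M$ such that, if $t_0$ is large, each $x_n$ has a phase $t_n\ge t_0$ with $\chi=1$. Moreover, writing $\omega_n=\omega(t_n)$ and $p_n=x_n/|\Theta x_n|$, we have*

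$$\begin{gathered}p_n=\gamma(t_n)+V(t_n)\zeta_n+V'(t_n)\xi_n+r_n,\\ 1\le|\zeta_n|\le2,\qquad|\xi_n|\le4\omega_n,\qquad\|r_n\|\le2M\omega_n^2.\end{gathered} \tag{15}$$

This is true for $n=0$. Assume it for $n$, and let $w_n,R_n,Y_n$ correspond to $x_n$. Then $x_{n+1}$ is a positive multiple of

$$q_n=(1-a_n)p_n+a_nY_n$$

for some $a_n\in[0,1]$, and $\Theta q_n=\exp(it_n)(1+ia_n\omega_n)$. Put

$$t_{n+1}=t_n+\arctan(a_n\omega_n),$$

$$\zeta_{n+1}=(1-a_n)\zeta_n+a_nR_n,\qquad\xi_{n+1}=(1-a_n)\xi_n-a_n\omega_n\zeta_{n+1}.$$

We have $\Theta p_{n+1}=\exp(it_{n+1})$, $p_{n+1}=q_n+O(a_n\omega_n^2)$, and

$$q_n=\gamma(t_n)+a_n\omega_n\gamma'(t_n)+V(t_n)\zeta_{n+1}+(1-a_n)\big(V'(t_n)\xi_n+r_n\big).$$

Taylor's formula gives the representation in (15) for $n+1$, with

$$\|r_{n+1}\|\le(1-a_n)\|r_n\|+Ma_n\omega_n^2 .$$

This estimate uses only the bounds on $\zeta_n$, $\xi_n$, $\|q_n\|$ and the derivatives of $\gamma$ and $V$, so it may serve to define $M$.

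Since $\omega_n\le1/4$, we have $\omega_{n+1}\ge(1-a_n/4)\omega_n$. Hence

$$|\xi_{n+1}|\le4\omega_n(1-a_n/2)\le4\omega_{n+1},\qquad\|r_{n+1}\|\le2M\omega_n^2(1-a_n/2)\le2M\omega_{n+1}^2.$$

Next, $w_n=\zeta_n+O(\omega_n)$. For large $t_0$, the component of $R_n$ in the direction of $\zeta_n$ is therefore $\sqrt2+O(\omega_n)\ge1$. It follows that $1\le|\zeta_{n+1}|\le2$. Finally, $d(p_{n+1},C_{t_{n+1}})=O(\omega_{n+1})\le\delta/2$. So $t_{n+1}$ is the phase of $x_{n+1}$, and $\chi=1$ there.

**Claim 3** *$\sum_na_n\Delta(p_n;Y_n-p_n)=O(\omega_0)$.*

Write $g_n=\gamma(t_n)$, and let $f$ norm $g_n$. Since $2\|p_n\|\ge f(Y_n)+f(2p_n-Y_n)$, inequality (10) gives

$$\Delta(p_n;Y_n-p_n)\le\Delta(g_n;Y_n-g_n)+\Delta(g_n;2p_n-Y_n-g_n).$$

By (15), both increments on the right have the form

$$\pm\omega_n\gamma'(t_n)+V(t_n)\zeta+V'(t_n)\xi+O(\omega_n^2),\qquad|\zeta|,|\xi|\le6.$$

Convexity and (13) now yield

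$$\Delta(p_n;Y_n-p_n)\le\Delta\big(g_n;3\omega_n\gamma'(t_n)\big)+O(\omega_n^2). \tag{16}$$

Since $a_n\omega_n\le2(t_{n+1}-t_n)$, we have $\sum a_n\omega_n^2\le4\int_{t_0}^\infty\omega(t)\,dt=4\omega_0$. This accounts for the last term of (16).

For the other term, let $\Gamma=\sup\|\gamma''\|$ and $N(t)=\|\gamma(t)\|+\Gamma t^2/2$. By Taylor's formula,

$$0\le\Delta(\gamma(t);s\gamma'(t))\le N(t+s)+N(t-s)-2N(t).$$

So $N$ is convex, and for $s>0$ the right side is at most $s\,\mu([t-s,t+s])$, where $\mu$ is the positive measure $N''$. Because $\|\gamma(\cdot)\|$ is Lipschitz, $\mu$ has uniformly bounded mass on intervals of length one.

If $|\tau-t_n|\le3\omega_n$, then $\omega_n\le3\omega(\tau)$, and $[t_n,t_{n+1}]$ lies within distance $12\omega(\tau)$ of $\tau$. For fixed $\tau$, the sum of $a_n\omega_n$ over all such $n$ is thus at most $48\omega(\tau)$. Consequently

$$\sum_na_n\Delta\big(g_n;3\omega_n\gamma'(t_n)\big)\le144\int_{t_0-1}^\infty\omega\,d\mu=O(\omega_0).$$

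This proves Claim 3.

To finish, note that $\|Sx_n\|=\|x_n\|$ implies

$$\frac{\|x_n\|}{\|x_{n+1}\|}=\frac{(1-a_n)\|p_n\|+a_n\|Y_n\|}{\|q_n\|}.$$

If $f$ norms $p_n$, the numerator exceeds $\|q_n\|$ by at most $a_n(\|Y_n\|-f(Y_n))$. By (10), this is at most $a_n\Delta(p_n;Y_n-p_n)$. As $\|q_n\|\ge1/\|\Theta\|$, Claim 3 gives $\|x_0\|/\|x_n\|\le\exp(O(\omega_0))$. For large $t_0$, assertion (ii) therefore holds for $S$.

Now put $T=(1-\nu)I+\nu S$, with $\nu\in(0,1)$ so small that $T$ is $(1+\varepsilon)$-Lipschitz. Then (i) holds with $\kappa=\nu\kappa_0$. The iteration for $T$ with steps $c_n$ is the iteration for $S$ with steps $\nu c_n$, so (ii) holds as well. ∎

**Corollary** *For a real Banach space $E$ the following are equivalent.*

*(i) $E$ is superreflexive.*

*(ii) $E$ has an equivalent chain convex norm.*

*(iii) There are an equivalent norm and an $\varepsilon>0$ with the following property. For every $(1+\varepsilon)$-Lipschitz quasi-nonexpansive $T:E\to E$ satisfying (2), and every $x_0$, some choice of steps in $[0,1]$ makes (1) converge strongly to a fixed point.*

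**Proof.** By Enflo's theorem [6], a superreflexive space has an equivalent uniformly convex norm, so (i) implies (ii). Theorem 1 with $c_n=1/2$ shows that (ii) implies (iii). Theorem 2 shows that (iii) implies (i). ∎

Our last theorem compares chain convexity with uniform convexity.

**Theorem 3** *(a) If neither of the real Banach spaces $E_1,E_2$ is uniformly convex, then $E_1\oplus_2E_2$ is not chain convex. Hence $E\oplus_2E$ is chain convex if and only if $E$ is uniformly convex.*

*(b) There is a space $X$ isomorphic to $\ell_2$ which is uniformly smooth and chain convex, but not uniformly convex.*

**Proof.** (a) For $k\ge5$, choose $4^{-k}$-flat pairs $(z_k,v_k)$ alternately in $E_1$ and $E_2$, with $\|v_k\|\ge\varepsilon>0$. Fix $k$, put $m=2^k$, and let

$$t_j=\frac{j\pi}{2m},\qquad g_j=z_k\cos t_j+z_{k+1}\sin t_j,\qquad0\le j\le m.$$

For even $j$, let $p_j=g_j$. For odd $j$, let $p_j=g_j+v_k/4$ if $t_j<\pi/4$, and $p_j=g_j+v_{k+1}/4$ otherwise.

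The vectors $p_j$ and $2p_{j+1}-p_j$ arise from $g_j$ and $2g_{j+1}-g_j$ by adding $sv_l$ to a component $az_l$, where $l\in\{k,k+1\}$ and $|s|\le1/2\le a$. By (4), this changes their norms by at most $4^{-k}$. Also $\|g_j\|=1$ and

$$\|2g_{j+1}-g_j\|=\sqrt{5-4\cos\frac{\pi}{2m}}\le1+\frac3{m^2},\qquad\|p_{j+1}-p_j\|\ge\frac\varepsilon4-\frac\pi{2m}.$$

This finite sequence runs from $z_k$ to $z_{k+1}$ and contributes $O(2^{-k})$ to the sums in (5). Concatenation over $k$ proves the first assertion. The second follows because $E\oplus_2E$ is uniformly convex when $E$ is [4].

(b) Let $|\cdot|$, $B_2$ and $e_k$ now denote the usual norm, ball and basis of $\ell_2$. For $k\ge1$ put

$$N_k(x)^2=\tfrac32x(k)^2+4^{-k-1}|x|^2,\qquad N(x)=\max\Big\{|x|,\ \sup_kN_k(x)\Big\},$$

and let $D=\{N\le1\}$. Let $X$ be $\ell_2$ with unit ball $D+B_2$. The dual norm is $f\mapsto\max_Df+|f|$. As the sum of a Hilbert norm and an equivalent norm, it is uniformly convex. So $X$ is uniformly smooth.

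For suitable $\lambda_k\to1$, both vectors $\lambda_k(\sqrt{2/3}\,e_k\pm\frac12e_{k+1})+e_k$ belong to $D+B_2$. The $k$th coordinate is at most $\sqrt{2/3}+1$ on this ball, so the norms of their midpoints tend to $1$. Thus $X$ is not uniformly convex.

Suppose that $\{u_n\}$ violates (3) in $X$, and write $u_n=d_n+b_n$ with $d_n\in D$, $b_n\in B_2$. Choose $f_n$ with $|f_n|=1$ that attains its maximum over $D+B_2$ at $u_{n+1}$. This maximum is $h_n+1$, where $h_n=\max_Df_n\in[\frac12,1]$. Since $\|2u_{n+1}-u_n\|\to1$, we also have $f_n(u_n)=h_n+1-o(1)$.

It follows that $f_n(b_n)$ and $f_n(b_{n+1})$ tend to $1$. Hence $|b_{n+1}-b_n|\to0$, and so

$$\liminf|d_{n+1}-d_n|>0. \tag{17}$$

Let $m_n=(d_n+d_{n+1})/2$. Then $N(m_n)\ge f_n(m_n)/h_n\to1$, whereas $\limsup|m_n|<1$ by (17). So there are indices $k_n$ with $N_{k_n}(m_n)\to1$. Consequently $N_{k_n}(d_n)\to1$ and $N_{k_n}(d_{n+1})\to1$.

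For $d\in B_2$, the inequality $N_k(d)^2>13/16$ forces $d(k)^2>1/2$, so it holds for at most one $k$. Applied to $d_{n+1}$, this shows that $k_n$ is eventually equal to a constant $k$. The parallelogram law for $N_k$ then gives $d_{n+1}-d_n\to0$, contradicting (17). ∎

**Remark 1** Let $X$ be the space of Theorem 3(b). By Theorem 1, the conclusion of [2, Theorem 4] holds in $X$, although Theorem SD does not apply. The space $\ell_2(X)$ is strictly convex, and it is uniformly smooth by [4] and duality. In it, Theorem 2 contradicts the sufficiency part of [2, Theorem 4] for every sequence of steps admitted there. Those steps lie in $(0,1)$, tend to zero and have infinite sum. So Theorem 1(a) shows that the statement in [2] is true precisely in those uniformly smooth spaces that are chain convex.

**Remark 2** Theorem 1 concerns all quasi-nonexpansive maps, as does [2, Theorem 4], and its necessity part uses discontinuous ones. For continuous or Lipschitz maps alone, and steps as in Theorem 1(a), we have shown that chain convexity is sufficient and that superreflexivity is necessary. This settles that case up to isomorphism, but we do not claim an isometric characterization of it.
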